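\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\prog}{\mathcal{P}}
\newcommand{\cwa}{\mathcal{P}_{\mathrm{cwa}}}
\newcommand{\tbox}{\mathcal{T}}
\newcommand{\abox}{\mathcal{A}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\kn}{\mathsf{kn}}
\newcommand{\inc}{\mathsf{incorporate}^{\tbox}}
\newcommand{\lpnot}{\mathit{not}\,}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Limits of Closed World Reasoning in Dynamic Open Worlds:\\
Consistency with One Unsafe Rule Is $\Sigma^1_3$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid update operator of Slota and Leite combines the stable model semantics with Winslett's minimal change update of an ontology. It was defined for finite ground programs, although rules expressing the closed world assumption are naturally written with variables.

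We determine the cost of lifting this restriction. Programs remain finite and function-free, but their variables range over the whole countably infinite Herbrand universe, with no safety condition. Existence of a model then becomes $\Sigma^1_3$-complete, whereas for static hybrid knowledge bases it is in $\Sigma^1_2$. Hardness holds for one fixed rule that closes a role and one fixed atomic update, with an OWL~2~DL TBox as input. It also holds for the empty TBox and one fixed $\mathcal{ALC}$ assertion, with the program as input. In both settings some finite instance has a model exactly when there is a non-constructible real, and another exactly when $0^\sharp$ exists.

This dependence on set theory disappears if every negated atom in the program has at most one variable. We also classify all quantifier prefixes of ontology sentences: each yields a problem complete for $\Sigma^1_1$, $\Sigma^1_2$ or $\Sigma^1_3$.
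\end{abstract}

\section{Introduction}

In this paper we ask how far the update operator of Slota and Leite (2010) extends beyond finite ground programs. We show that one rule with two unrestricted variables can make the existence of a model depend on set theory, and we find restrictions on rules and on ontologies that prevent this.

A hybrid knowledge base couples a Description Logic (DL) ontology, read under the open world assumption, with nonmonotonic rules (Motik and Rosati 2010). Slota and Leite let such a knowledge base evolve. The TBox and the program stay fixed while a sequence of ABoxes arrives, and each round of rule applications is followed by the minimal change update of Winslett (1990). They assume that the program is finite and ground, and they leave decidability and complexity to future work.

Their main example, however, closes a concept by a rule with a variable, which is then grounded over the named individuals only. The corresponding rule for a role is
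\begin{equation} \label{eq:cwa}
\cwa: \qquad \nm{NegR}(x,y) \leftarrow \lpnot R(x,y).
\end{equation}
When $R$ and $\nm{NegR}$ are declared disjoint, this rule makes $R$ false wherever it is not known to be true. To close $R$ for anonymous individuals too, the variables must range over the entire Herbrand universe, as they do in the static semantics of the same paper. The definition of the operator applies to such rules without change, since it needs only monotonicity. The difficulty is that rule bodies are evaluated \emph{after} the update, while rule heads are asserted \emph{before} it.

\begin{example}[Feedback through an update] \label{ex:feedback}
Take the empty TBox and the stratified program with the fact $Q(a)$ and the rule $A(a) \leftarrow \lpnot Q(a)$. Update it by $(\lnot Q \sqcup A)(a)$. If $Q(a)$ is known afterwards, the rule does not fire, and the update may delete $Q(a)$. If $Q(a)$ is not known, the rule fires, and the update preserves $Q(a)$. So there is no model.
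\end{example}

Rules can thus choose an initial state and then demand that some atom survive every minimal change of that state. We measure the strength of this feedback in the analytical hierarchy.

In Logic Programming, the existence of a stable model over an infinite Herbrand universe is $\Sigma^1_1$-complete (Marek et al.\ 1994; Schlipf 1995). Disjunctive programs with function symbols reach the second level of the hierarchy (Eiter and Gottlob 1997). So undecidability alone is no surprise once safety is dropped.

In Classical Logic, entailment after a propositional Winslett update is $\Pi^p_2$-complete (Eiter and Gottlob 1992). Baader et al.\ (2005) prove undecidability for a Winslett-style semantics of $\mathcal{ALCQI}$ actions with complex effects. Kharlamov et al.\ (2013) study the expressibility of Winslett updates in DL-Lite. Reasoning with minimised roles is undecidable in expressive DLs (Bonatti et al.\ 2009) and even in $\mathcal{EL}$ (Di Stefano et al.\ 2025). The result closest to ours is due to Schlipf (1987): the existence of a countably infinite minimal model of a first-order sentence is $\Sigma^1_2$-complete.

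These completeness results all lie within the first two levels of the hierarchy, where Shoenfield's theorem ensures that forcing cannot change an answer. The later hybrid update semantics of Slota et al.\ (2011) is again defined for ground programs, and we know of no published complexity analysis of the 2010 operator for rules with variables. For finite function-free programs without a safety condition, we prove that the existence of a model:
\begin{itemize}
\item is $\Sigma^1_3$-complete for the fixed program \eqref{eq:cwa} and the fixed update $\{D(a)\}$, with an OWL~2~DL TBox as the only input.
\item is $\Sigma^1_3$-complete for the empty TBox and a fixed $\mathcal{ALC}$ assertion of role depth two, with the program as the only input.
\item is independent of ZFC for a particular instance of either kind, provided ZFC is consistent.
\item is absolute, and no longer $\Sigma^1_3$-hard, when every negated atom in the program has at most one variable.
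\item is complete for $\Sigma^1_1$, $\Sigma^1_2$ or $\Sigma^1_3$ for each fixed quantifier prefix of the ontology sentences. The last case occurs exactly when some $\forall$ precedes an $\exists$.
\end{itemize}

Several ingredients of the proofs are borrowed. Universal quantification is obtained by saturation (Eiter and Gottlob 1995), and the whole domain is reached through a spy point (Areces et al.\ 1999). Our translation of second-order formulas into concepts is in the tradition of Thomason (1975). It uses an inequality modality to define singletons (de Rijke 1992) and treats variable assignments as points (Venema 1995). Defining arithmetic by rules is standard.

Section~\ref{sect:prelim} fixes notation and Sect.~\ref{sect:operator} states the operator for rules with variables. The lower bounds are in Sect.~\ref{sect:lower} and the restrictions in Sect.~\ref{sect:restrict}. Section~\ref{sect:conclusion} concludes. The proofs are collected in the appendices.

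\section{Preliminaries} \label{sect:prelim}

\subsection{Ontologies and Rules}

We fix a countably infinite Herbrand universe $\Delta$, identified with $\nat$ when coding is needed. The language has no function symbols and no equality. An \emph{interpretation} is a set of ground atoms.

Like Slota and Leite, we identify a TBox or an ABox with its first-order translation. Unless a DL is named, any finite set of first-order sentences is allowed. The concepts of $\mathcal{ALC}$ are built from concept names by Boolean connectives, $\exists r.C$ and $\forall r.C$. We write $C \to C'$ for $\lnot C \sqcup C'$.

In Sect.~\ref{sect:onerule} we also use inverse roles, role inclusions and role disjointness. There we further use $\exists r.\mathsf{Self}$, read as $r(x,x)$; $\exists r.\{c\}$, read as $r(x,c)$; and $\{a\} \sqsubseteq C$, read as $C(a)$. All of these are available in $\mathcal{SROIQ}$, the decidable logic underlying OWL~2~DL (Horrocks et al.\ 2006).

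A \emph{program} is a finite set of rules
\[
p \leftarrow q_1, \dots, q_k, \lpnot s_1, \dots, \lpnot s_l,
\]
where $p$, the $q_i$ and the \emph{negated atoms} $s_j$ are atoms, possibly with variables. Ground instances are taken over all of $\Delta$. For sets of atoms $X$ and $Y$, let $h_X(Y)$ be the set of heads of those ground instances in which every $q_i$ is in $Y$ and no $s_j$ is in $X$.

\subsection{Classical Updates}

Write $J \leq_I J'$ if $J \mathbin{\triangle} I \subseteq J' \mathbin{\triangle} I$, where $\triangle$ is symmetric difference. We say that $J$ is \emph{closer} to $I$ than $J'$ if the inclusion is strict.

\begin{definition}[Minimal change update]
For a TBox $\tbox$ and an ABox $\abox_i$, let $\inc(\abox_i, I)$ be the set of $\leq_I$-minimal models of $\tbox \cup \abox_i$. For a sequence $\abox = (\abox_1, \dots, \abox_n)$ and a set of atoms $S$, let $W(S)$ be the set of last members of sequences $I_0, \dots, I_n$ such that
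\[
S \subseteq I_0, \qquad I_0 \models \tbox, \qquad I_i \in \inc(\abox_i, I_{i-1}) \quad (1 \leq i \leq n).
\]
\end{definition}

Slota and Leite write $\mathsf{mod}(S \oplus^{\tbox} \abox)$ for $W(S)$. The set of atoms \emph{known} in a set of interpretations $M$ is $\kn(M) = \bigcap M$, where $\kn(\emptyset)$ is the set of all atoms.

\subsection{The Analytical Hierarchy}

A \emph{real} is an element of $\{0,1\}^{\nat}$. A $\Sigma^1_n$ formula consists of $n$ alternating blocks of quantifiers over reals, the first existential, followed by an arithmetical formula. The class $\Pi^1_n$ is dual, and $\Delta^1_n = \Sigma^1_n \cap \Pi^1_n$. Completeness refers to computable many-one reductions. The hierarchy is strict. Its classes are closed under conjunction, disjunction and number quantifiers, and first-order satisfaction is $\Delta^1_1$ uniformly in the formula.

We use the following facts (Moschovakis 2009; Jech 2003, Ch.~25).
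\begin{description}
\item[(F1)] From a $\Pi^1_2$ definition of a set of reals $\mathcal{G}$ one effectively obtains trees $\mathsf{Tr}_\rho$, uniformly computable from $\rho$, as follows. The nodes are pairs $(s,t) \in \{0,1\}^n \times \nat^n$, and the root is the empty pair. Moreover, $\rho \in \mathcal{G}$ if and only if for every real $\sigma$ there is $f \in \nat^{\nat}$ with $(\sigma{\restriction}n, f{\restriction}n) \in \mathsf{Tr}_\rho$ for all $n$. Similarly, a $\Pi^1_1$ property of $\rho$ is effectively equivalent to the well-foundedness of a tree computable from $\rho$.
\item[(F2)] (Shoenfield.) A $\Sigma^1_2$ property of natural numbers is \emph{absolute}: it has the same extension in any two transitive models of ZFC with the same ordinals.
\item[(F3)] The set of non-constructible reals is $\Pi^1_2$. If ZFC is consistent, it neither proves nor refutes that this set is empty.
\item[(F4)] There is a $\Pi^1_2$ formula that defines $\{0^\sharp\}$ if $0^\sharp$ exists, and the empty set otherwise. The existence of $0^\sharp$ is a large cardinal hypothesis.
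\end{description}

\section{Hybrid Update Operator with Variables} \label{sect:operator}

An \emph{instance} $\prog \oplus^{\tbox} \abox$ consists of a program, a TBox and a finite sequence of ABoxes. Its signature consists of the finitely many predicates occurring in it.

\begin{definition}[Minimal change dynamic stable model] \label{def:model}
Let $M$ be a non-empty set of interpretations and let $X = \kn(M)$. Then $M$ is a \emph{minimal change dynamic stable model}, or simply a \emph{model}, of $\prog \oplus^{\tbox} \abox$ if it is the least fixed point, with respect to $\supseteq$, of the operator
\[
N \mapsto W(h_X(\kn(N))).
\]
The instance is \emph{consistent} if it has a model. It \emph{entails} a first-order sentence if that sentence holds in every member of every model.
\end{definition}

For ground programs this is the definition of Slota and Leite, with the Gelfond--Lifschitz transformation built into $h_X$. The operator is monotonic, so the least fixed point exists by the Knaster--Tarski theorem.\footnote{We do not use the continuity asserted in their Proposition~3.2, which fails as stated. Take the rule $A(a) \leftarrow Q(a)$, an empty TBox and ABox, and distinct interpretations $I_0, I_1, \dots$ without $Q(a)$. Let $N_n$ consist of all models of $Q(a)$ and all $I_k$ with $k \geq n$. Each $N_n$ is mapped to the set of all interpretations, but $\bigcap_n N_n$ is mapped to the set of models of $A(a)$. Their semantics is unaffected, since for a finite ground program the iteration stops after finitely many steps.}

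It is convenient to work with sets of atoms instead of sets of interpretations.

\begin{definition}[Stable set]
Let $\Gamma_X(Y) = \kn(W(h_X(Y)))$. A set of atoms $X$ is \emph{stable} if it is the $\subseteq$-least fixed point of $\Gamma_X$ and $W(h_X(X)) \neq \emptyset$.
\end{definition}

\begin{proposition}[Models and stable sets] \label{prop:stable}
The map $M \mapsto \kn(M)$ is a bijection from the models of an instance to its stable sets. Its inverse is $X \mapsto W(h_X(X))$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{proposition}[General upper bound] \label{prop:upper}
Consistency is in $\Sigma^1_3$, and entailment of first-order sentences is in $\Pi^1_3$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\section{Lower Bounds} \label{sect:lower}

We match the upper bound twice, first with a fixed program and then with a fixed ontology. An instance entails a contradiction exactly when it is inconsistent, so in both cases entailment is $\Pi^1_3$-complete.

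\subsection{A Single Closed World Rule} \label{sect:onerule}

\begin{theorem}[One rule and one atomic update] \label{thm:onerule}
From a $\Pi^1_2$ definition of a set of reals $\mathcal{G}$ one can compute a $\mathcal{SROIQ}$ TBox $\tbox$ such that
\[
\cwa \oplus^{\tbox} \{D(a)\} \text{ is consistent} \quad\Longleftrightarrow\quad \mathcal{G} \neq \emptyset.
\]
Hence consistency is $\Sigma^1_3$-complete for this fixed program and update. For every TBox so obtained, $\cwa \oplus^{\tbox} \emptyset$ and $\cwa \oplus^{\tbox \cup \{D(a)\}} \emptyset$ are consistent.
\end{theorem}
\begin{proof} See Appendix~\ref{app:onerule}. \end{proof}

The TBox makes rule \eqref{eq:cwa} choose a tournament $R$ on $\Delta$, which may encode a real. The open world supplies an arbitrary certificate claiming that $R$ encodes no member of $\mathcal{G}$. The update can be satisfied either by refuting this certificate or by deleting an edge of $R$, and the deletion is a minimal change only if no refutation exists. As in Example~\ref{ex:feedback}, a possible deletion makes the choice of $R$ unstable.

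\subsection{A Fixed Update with the Empty TBox}

No TBox is needed if the program may vary. Define the concepts
\begin{align*}
\nm{Cl} &= \exists L_+.A \sqcup \exists L_-.\lnot A \sqcup \exists L_0.\lnot B_0 \sqcup \exists L_1.\lnot B_1, \\
\nm{Off} &= \lnot A \sqcap (\lnot B_0 \sqcup \lnot B_1).
\end{align*}
Write the translation of $\nm{Cl}$ as $\exists y\, \nm{cl}(x,y)$ with $\nm{cl}$ quantifier-free, and put
\begin{align*}
\alpha &= \bigl( \forall U.\nm{Cl} \sqcup (\forall U.\nm{Off} \sqcap (\lnot Q \sqcup \exists V.A)) \bigr)(a), \\
\beta &= \forall x \exists y\, \bigl( (Q(a) \land \nm{cl}(x,y)) \lor (\lnot Q(a) \land \nm{Off}(x)) \bigr).
\end{align*}
Thus $\alpha$ is an $\mathcal{ALC}$ assertion of role depth two, and $\beta$ has the prefix $\forall\exists$.

\begin{theorem}[One fixed assertion] \label{thm:fixed}
From a $\Pi^1_2$ definition of a set of reals $\mathcal{G}$ one can compute a program $\prog$ such that each of $\prog \oplus^{\emptyset} \{\alpha\}$ and $\prog \oplus^{\emptyset} \{\beta\}$ is consistent if and only if $\mathcal{G} \neq \emptyset$. Hence consistency is $\Sigma^1_3$-complete for the empty TBox and either fixed update.
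\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

\subsection{Dependence on Set Theory}

\begin{corollary}[Independence] \label{cor:zfc}
In the setting of either Theorem~\ref{thm:onerule} or Theorem~\ref{thm:fixed} there are two instances for which ZFC proves the following.
\begin{enumerate}
\item The first is consistent if and only if there is a non-constructible real.
\item The second is consistent if and only if $0^\sharp$ exists.
\end{enumerate}
In particular, if ZFC is consistent, it does not decide whether the first instance has a model.
\end{corollary}
\begin{proof}
Both theorems are proved in ZFC. Apply them to the formulas of (F3) and (F4).
\end{proof}

This goes beyond the incompleteness that accompanies every undecidable problem. The first instance has no model in the constructible universe and acquires one when a Cohen real is added, although the two universes satisfy the same arithmetical sentences.

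\section{Restrictions and Relations} \label{sect:restrict}

We now examine which features the lower bounds need. The first is default negation of an atom with two variables.

\begin{proposition}[Negation with one variable] \label{prop:unary}
For instances in which every negated atom of the program contains at most one variable, consistency is arithmetical in a $\Sigma^1_2$ set of numbers. It is absolute and in $\Delta^1_3$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

This covers ground programs, definite programs, and rules that close any number of concepts. It also covers the example program of Slota and Leite with its variables left in place.

The second feature is the update itself.

\begin{proposition}[Relation to Hybrid MKNF] \label{prop:static}
The MKNF models of the static hybrid knowledge base $\langle \tbox, \prog \rangle$ are the models of $\prog \oplus^{\tbox} \emptyset$, and their existence is in $\Sigma^1_2$. Hence no computable translation of instances into static hybrid knowledge bases preserves both consistency and inconsistency.
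\end{proposition}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

The third feature is an existential quantifier below a universal one in the ontology. Here we obtain a complete classification.

\begin{theorem}[Prefix trichotomy] \label{thm:prefix}
Fix $w \in \{\forall, \exists\}^*$. Consider the instances with arbitrary programs in which all TBox and ABox sentences are prenex with prefix $w$. Their consistency problem is
\begin{enumerate}
\item $\Sigma^1_1$-complete if $|w| \leq 1$;
\item $\Sigma^1_2$-complete if $|w| \geq 2$ and $w \in \exists^*\forall^*$;
\item $\Sigma^1_3$-complete otherwise.
\end{enumerate}
Each lower bound holds with the empty TBox and one fixed ABox. The first upper bound holds whenever every TBox and ABox sentence uses at most one variable.
\end{theorem}
\begin{proof} See Appendix~\ref{app:fixed}. \end{proof}

An $\mathcal{ALC}$ assertion of role depth one translates into a sentence with one variable. So the role depth in Theorem~\ref{thm:fixed} is optimal: with the empty TBox, lowering it from two to one lowers the complexity from $\Sigma^1_3$ to $\Sigma^1_1$.

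\subsubsection*{Consequences for consistency preservation}

The third postulate of Katsuno and Mendelzon (1991) requires that a satisfiable update of a satisfiable knowledge base have a satisfiable result. Slota and Leite observe that their operator can violate it when the program expresses an integrity constraint. In Theorem~\ref{thm:onerule} the program is a single stratified rule. The knowledge base has an MKNF model, and it still has one when $D(a)$ is added statically. Nevertheless, by Corollary~\ref{cor:zfc}, whether the postulate holds for one such update is independent of ZFC, if ZFC is consistent.

\section{Conclusion and Future Work} \label{sect:conclusion}

The restriction to ground programs is essential to the behaviour of the hybrid update operator. Without it, closing one role makes consistency $\Sigma^1_3$-complete, and the answer can change from one set-theoretic universe to another. Absoluteness returns if negated atoms have at most one variable, or if all ontology sentences are of the form $\exists^*\forall^*$.

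Our lower bounds rely on rules that apply to anonymous individuals. They say nothing about programs grounded over the named individuals. The TBoxes of Theorem~\ref{thm:onerule} also use Boolean connectives freely, and we do not know whether a single closed world rule suffices with a TBox in a tractable profile of OWL~2.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Areces, C., Blackburn, P., and Marx, M. 1999. A road-map on complexity for hybrid logics. In \emph{Proc.\ CSL}.
\item Baader, F., Lutz, C., Mili\v{c}i\'{c}, M., Sattler, U., and Wolter, F. 2005. Integrating description logics and action formalisms: First results. In \emph{Proc.\ AAAI}.
\item Behmann, H. 1922. Beitr\"age zur Algebra der Logik, insbesondere zum Entscheidungsproblem. \emph{Mathematische Annalen} 86.
\item Bonatti, P.~A., Lutz, C., and Wolter, F. 2009. The complexity of circumscription in DLs. \emph{Journal of Artificial Intelligence Research} 35.
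\item de Rijke, M. 1992. The modal logic of inequality. \emph{Journal of Symbolic Logic} 57.
\item Di Stefano, F., Mani\`ere, Q., Ortiz, M., and \v{S}imkus, M. 2025. Minimal model reasoning in description logics: Don't try this at home! In \emph{Proc.\ KR}. arXiv:2508.05350.
\item Eiter, T. and Gottlob, G. 1992. On the complexity of propositional knowledge base revision, updates, and counterfactuals. \emph{Artificial Intelligence} 57.
\item Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. \emph{Annals of Mathematics and Artificial Intelligence} 15.
\item Eiter, T. and Gottlob, G. 1997. Expressiveness of stable model semantics for disjunctive logic programs with functions. \emph{Journal of Logic Programming} 33.
\item Horrocks, I., Kutz, O., and Sattler, U. 2006. The even more irresistible $\mathcal{SROIQ}$. In \emph{Proc.\ KR}.
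\item Jech, T. 2003. \emph{Set Theory}, 3rd ed. Springer.
\item Katsuno, H. and Mendelzon, A.~O. 1991. On the difference between updating a knowledge base and revising it. In \emph{Proc.\ KR}.
\item Kharlamov, E., Zheleznyakov, D., and Calvanese, D. 2013. Capturing model-based ontology evolution at the instance level: The case of DL-Lite. \emph{Journal of Computer and System Sciences} 79.
\item Marek, V.~W., Nerode, A., and Remmel, J.~B. 1994. The stable models of a predicate logic program. \emph{Journal of Logic Programming} 21.
\item Moschovakis, Y.~N. 2009. \emph{Descriptive Set Theory}, 2nd ed. American Mathematical Society.
\item Motik, B. and Rosati, R. 2010. Reconciling description logics and rules. \emph{Journal of the ACM} 57.
\item Schlipf, J.~S. 1987. Decidability and definability with circumscription. \emph{Annals of Pure and Applied Logic} 35.
\item Schlipf, J.~S. 1995. The expressive powers of the logic programming semantics. \emph{Journal of Computer and System Sciences} 51.
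\item Slota, M. and Leite, J. 2010. Towards closed world reasoning in dynamic open worlds. \emph{Theory and Practice of Logic Programming} 10. Extended version: arXiv:1004.4342.
\item Slota, M., Leite, J., and Swift, T. 2011. Splitting and updating hybrid knowledge bases. \emph{Theory and Practice of Logic Programming} 11. Extended version: arXiv:1105.0288.
\item Thomason, S.~K. 1975. Reduction of second-order logic to modal logic. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik} 21.
\item Venema, Y. 1995. Cylindric modal logic. \emph{Journal of Symbolic Logic} 60.
\item Winslett, M. 1990. \emph{Updating Logical Databases}. Cambridge University Press.
\end{list}

\appendix

\section{Upper Bounds} \label{app:upper}

The \emph{stages} of $\Gamma_X$ are $Y_0 = \emptyset$, $Y_{\xi+1} = \Gamma_X(Y_\xi)$, and $Y_\lambda = \bigcup_{\xi<\lambda} Y_\xi$ for limit $\lambda$. They increase to the least fixed point. Throughout this appendix, $C$ is the finite set of constants occurring in the instance.

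\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Fix $X$ and put $g(Y) = W(h_X(Y))$. Order sets of atoms by $\subseteq$ and sets of interpretations by $\supseteq$. Then $g$ and $\kn$ are monotonic. They restrict to mutually inverse maps between the fixed points of $\Gamma_X = \kn \circ g$ and those of $g \circ \kn$, so they match the two least fixed points.

If $M$ is a model and $X = \kn(M)$, it follows that $X$ is the least fixed point of $\Gamma_X$ and $g(X) = M \neq \emptyset$. Conversely, if $X$ is stable, then $M = g(X)$ is non-empty, satisfies $\kn(M) = X$, and is the least fixed point of $g \circ \kn$.
\end{proof}

\begin{lemma} \label{lem:cert}
A set $X$ is stable if and only if
\begin{enumerate}
\item[(a)] $W(h_X(X)) \neq \emptyset$;
\item[(b)] $\Gamma_X(X) \subseteq X$; and
\item[(c)] there is a well-ordering $\prec$ of $X$ with $p \in \Gamma_X(\{q \mid q \prec p\})$ for all $p \in X$.
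\end{enumerate}
Consequently, if $n \geq 1$ and the relation $J \in W(S)$ is uniformly $\Sigma^1_n$ on a class of instances, then stability and consistency are $\Sigma^1_{n+1}$ on that class.
\end{lemma}
\begin{proof}
Condition (b) implies that $X$ contains the least fixed point. Condition (c) gives the reverse inclusion by induction along $\prec$. Conversely, a stable set satisfies (a) and (b). It satisfies (c) if its atoms are ordered by the stage at which they appear, and within a stage by their codes.

Under the hypothesis, both $W(S) \neq \emptyset$ and $p \notin \kn(W(S))$ are $\Sigma^1_n$. Since $h_X(Y)$ is arithmetical in $X$ and $Y$, conditions (a) and (b) are $\Sigma^1_n$. Condition (c) is an existential real quantifier followed by a $\Pi^1_n$ formula.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The relation $J \in \inc(\abox_i, I)$ is $\Pi^1_1$, so $J \in W(S)$ is $\Sigma^1_2$ and Lemma~\ref{lem:cert} applies. A sentence is not entailed exactly when it fails in some $J \in W(h_X(X))$ for some stable $X$. This condition is also $\Sigma^1_3$.
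\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unary}]
Let $X$ be stable. The \emph{colour} of $d \in \Delta \setminus C$ is the set of non-ground negated atoms $s$ of $\prog$ whose instance $s[d]$ lies in $X$. There are finitely many colours. Permutations of $\Delta$ that fix $C$ pointwise map stable sets to stable sets, so we may assume that every colour class is computable.

Consider the group of those permutations that also preserve colours. It has finitely many orbits on ground atoms. Indeed, an orbit is determined by the predicate, the equalities among the arguments, and the constant or colour in each position. In particular, every orbit is computable.

The group preserves the set of ground rules whose negated atoms avoid $X$, and it commutes with $W$. Hence every stage of $\Gamma_X$ is a union of orbits. So the stages are computable and reach $X$ in finitely many steps.

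Therefore the instance is consistent if and only if there are indices of computable sets $Y_0 = \emptyset, Y_1, \dots, Y_{n+1}$ such that, with $X = Y_n$,
\[
Y_{n+1} = Y_n, \qquad Y_{i+1} = \Gamma_X(Y_i) \quad (i \leq n), \qquad W(h_X(X)) \neq \emptyset.
\]
This statement is built from $\Sigma^1_2$ properties of numbers by connectives and number quantifiers. It is thus in $\Delta^1_3$, and it is absolute by (F2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
With the empty ABox, $W(S)$ is the set of models of $\tbox$ containing $S$. So Lemma~\ref{lem:cert} applies with $n = 1$.

Let $M \neq \emptyset$ and $X = \kn(M)$. By the definition of MKNF models (Slota and Leite 2010, Sect.~2), $M$ is one exactly when it is $\subseteq$-maximal among the sets $N$ of models of $\tbox$ with $h_X(\kn(N)) \subseteq \kn(N)$. These are the sets with $N \subseteq W(h_X(\kn(N)))$. By the Knaster--Tarski theorem there is a largest such set, namely the fixed point in Definition~\ref{def:model}. So the two notions of model agree.

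The last claim follows from Theorem~\ref{thm:onerule} and the strictness of the hierarchy.
\end{proof}

\begin{lemma} \label{lem:bs}
If all TBox and ABox sentences have a prefix in $\exists^*\forall^*$, then consistency is in $\Sigma^1_2$.
\end{lemma}
\begin{proof}
Write $\tbox \cup \abox_i$ as one sentence $\exists \bar{x} \forall \bar{y}\, \theta$ with $\theta$ quantifier-free. It has a model closer to $I$ than $J$ if and only if, for some atom $p \in I \mathbin{\triangle} J$ and some tuple $\bar{c}$, the following propositional theory is satisfiable. The theory consists of all ground instances $\theta(\bar{c}, \bar{d})$, together with the literals that give $p$ and all atoms outside $I \mathbin{\triangle} J$ their values in $I$.

By compactness, satisfiability can be tested on finite subsets, so this condition is arithmetical in $I$ and $J$. Hence $J \in W(S)$ is $\Sigma^1_1$, and Lemma~\ref{lem:cert} applies.
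\end{proof}

\begin{lemma} \label{lem:onevar}
If all TBox and ABox sentences use only the variable $x$, then consistency is in $\Sigma^1_1$.
\end{lemma}
\begin{proof}
Let $\tau$ be the finite set of atoms containing $x$ that occur in these sentences. A ground atom is \emph{named} if all its arguments are in $C$, \emph{local} if it is $s[d]$ with $s \in \tau$ and $d \notin C$, and \emph{inert} otherwise. The \emph{type} of $d \notin C$ in a set $S$ is $\{s \in \tau \mid s[d] \in S\}$.

Inert atoms do not affect the truth of the sentences, so minimal changes never touch them. Thus, if $W(S) \neq \emptyset$, an inert atom is known in $W(S)$ exactly when it is in $S$.

The other atoms form a structure on $\Delta \setminus C$ with finitely many unary and nullary predicates. Both $W(S) \neq \emptyset$ and the membership of a non-inert atom in $\kn(W(S))$ are monadic second-order properties of this structure. Over such a signature, every monadic second-order formula is effectively equivalent to a first-order formula with equality (Behmann 1922). Hence $W(S) \neq \emptyset$ and $p \in \kn(W(S))$ are uniformly $\Delta^1_1$.

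We claim that for stable $X$ the stages reach $X$ before $\omega^2$. Given this, condition (c) of Lemma~\ref{lem:cert} can be replaced by the existence of a sequence $(Y_\xi)_{\xi<\omega^2}$ that obeys the stage equations and has union $X$. All three conditions are then $\Sigma^1_1$.

To prove the claim, put $S_\xi = h_X(Y_\xi)$. These sets increase, and $W(S_\xi) \neq \emptyset$ because $S_\xi \subseteq h_X(X)$. Since rule bodies are finite, $S_\lambda = \bigcup_{\xi<\lambda} S_\xi$ at limits. Say that a named atom is \emph{seen at} $\xi$ if it is in $Y_{\xi+1}$. Say that a pair $(t,s)$ is \emph{seen at} $\xi$ if some $d \notin C$ has type $t$ in $S_\xi$ and $s[d] \in Y_{\xi+1}$. Then:
\begin{itemize}
\item[$(*)$] If $(t,s)$ is seen at $\xi$, and $e$ has type $t$ in $S_\eta$ with $\eta \geq \xi$, then $s[e] \in Y_{\eta+1}$.
\end{itemize}
Indeed, let $d$ witness $(t,s)$ at $\xi$, and obtain $S'$ from $S_\xi$ by exchanging the types of $d$ and $e$. By symmetry, $s[e] \in \kn(W(S'))$. The type of $e$ in $S_\xi$ is contained in $t$, and $t$ is contained in the type of $d$ in $S_\eta$. So $S' \subseteq S_\eta$, and monotonicity gives $(*)$.

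There are finitely many named atoms and pairs. Hence there is a limit $\lambda < \omega^2$ at which nothing is seen for the first time. Let $p \in Y_{\lambda+1}$.
\begin{itemize}
\item If $p$ is named, it was seen before $\lambda$, so $p \in Y_\lambda$.
\item If $p$ is inert, then $p \in S_\lambda$. So $p \in S_\xi$, and hence $p \in Y_{\xi+1}$, for some $\xi < \lambda$.
\item If $p = s[e]$ is local, let $t$ be the type of $e$ in $S_\lambda$. Then $(t,s)$ was seen at some $\xi < \lambda$. As $t$ is finite, $e$ has type $t$ in $S_\eta$ for some $\eta$ with $\xi \leq \eta < \lambda$. So $p \in Y_\lambda$ by $(*)$.
\end{itemize}
Thus $Y_{\lambda+1} = Y_\lambda$, which proves the claim.
\end{proof}

\section{Properties of the Closed World Rule} \label{app:onerule}

We first express an arbitrary isomorphism-invariant $\Sigma^1_2$ property by a concept.

\begin{lemma} \label{lem:concept}
Let $\mathcal{K}$ be a $\Sigma^1_2$ class of binary relations on $\Delta$ that is closed under isomorphism. From its definition one can compute an $\mathcal{ALC}$ concept $\Psi$ with $\mathsf{Self}$ that has the following properties.
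\begin{enumerate}
\item Its symbols are the roles $E$ and $U$, concept names $Z_1, \dots, Z_m$ with $m \geq 1$, called \emph{markers}, and further \emph{auxiliary} concept and role names.
\item The role $E$ occurs only negatively.
\item Suppose that $U(a,d)$ holds for all $d$. Then $E$ is contained in a member of $\mathcal{K}$ if and only if the auxiliary symbols can be interpreted so that $\Psi(a)$ holds under every interpretation of the markers.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A second-order sentence.} Write $C \in \mathcal{K}$ as $\exists \rho \forall \sigma\, \theta(C, \rho, \sigma)$ with $\theta$ arithmetical. Consider the statement that some relations make $\Delta$ a copy of $(\nat, 0, \mathrm{succ}, +, \times)$ in which this formula holds. Being such a copy is expressed by finitely many first-order axioms and the induction axiom, which has one universal set quantifier. As $\mathcal{K}$ is closed under isomorphism, the choice of the copy is irrelevant.

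So $\mathcal{K}$ is defined on $\Delta$ by a second-order sentence $\exists \bar{N} \forall \bar{N}'\, \psi(C, \bar{N}, \bar{N}')$, where $\psi$ is a relational first-order sentence with equality. Choose $k \geq 2$ such that all arities are at most $k$ and the variables of $\psi$ are among $v_1, \dots, v_k$.

\emph{The auxiliary structure.} Take auxiliary roles $\nm{Ne}$, $p_1, \dots, p_k$, and $G_F$ for each $F \subseteq \{1, \dots, k\}^2$. For each relation symbol $N$ among $C, \bar{N}, \bar{N}'$ take a concept name $N^*$. It is a marker if $N$ is in $\bar{N}'$, and auxiliary otherwise. We impose four conditions.
\begin{enumerate}
\item[(i)] $\nm{Ne}$ is the inequality relation.
\item[(ii)] Each $p_i$ is a total function, and $d \mapsto (p_1(d), \dots, p_k(d))$ maps $\Delta$ onto $\Delta^k$.
\item[(iii)] $G_F(d,e)$ holds if and only if $p_i(d) = p_j(e)$ for all $(i,j) \in F$.
\item[(iv)] $E(p_1(d), p_2(d))$ implies $C^*(d)$.
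\end{enumerate}
Each condition is expressed by conjuncts of $\Psi$ with fresh markers, required to hold at $a$ for all values of those markers. For (i) we use
\[
\forall U.\lnot \exists \nm{Ne}.\mathsf{Self} \qquad\text{and}\qquad \exists U.Z \to \forall U.(Z \sqcup \exists \nm{Ne}.Z).
\]
Inequality satisfies both. Conversely, the first makes $\nm{Ne}$ irreflexive, and the second, with $Z = \{d\}$, gives $\nm{Ne}(c,d)$ for all $c \neq d$.

Given (i), the concept $\nm{One}(Z) = \exists U.(Z \sqcap \lnot \exists \nm{Ne}.Z)$ holds at $a$ exactly when $Z$ is a singleton. A universal sentence $\forall u_1 \dots \forall u_l\, \chi$, with $\chi$ quantifier-free over unary and binary symbols, is then expressed by
\[
\nm{One}(Z_1) \sqcap \dots \sqcap \nm{One}(Z_l) \to \chi'.
\]
Here $\chi'$ arises from $\chi$ by the replacements
\begin{gather*}
r(u_i, u_j) \mapsto \exists U.(Z_i \sqcap \exists r.Z_j), \qquad
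B(u_i) \mapsto \exists U.(Z_i \sqcap B), \\
u_i = u_j \mapsto \exists U.(Z_i \sqcap Z_j).
\end{gather*}
This covers the functionality of the $p_i$. Totality is expressed by $\forall U.\exists p_i.\top$, and surjectivity by
\[
\exists U.Z_1 \sqcap \dots \sqcap \exists U.Z_k \to \exists U.(\exists p_1.Z_1 \sqcap \dots \sqcap \exists p_k.Z_k).
\]
Given (ii), conditions (iii) and (iv) are also universal sentences, obtained by quantifying universally over the values of the $p_i$. The role $E$ occurs only in the premise of (iv), hence only negatively.

\emph{Translating $\psi$.} For $N$ of arity $n$, let $N^*$ \emph{represent} the relation $\{(p_1(e), \dots, p_n(e)) \mid e \in N^*\}$. By (ii), every $n$-ary relation is represented by its full preimage. Define a translation that commutes with Boolean connectives and satisfies
\begin{align*}
N(v_{i_1}, \dots, v_{i_n})^* &= \exists G_F.N^* && \text{with } F = \{(i_1,1), \dots, (i_n,n)\}, \\
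(v_i = v_j)^* &= \exists G_F.\top && \text{with } F = \{(i,1), (j,1)\}, \\
(\exists v_i\, \chi)^* &= \exists G_F.\chi^* && \text{with } F = \{(j,j) \mid j \neq i\}.
\end{align*}
By induction, using (ii) and (iii), $d$ satisfies $\chi^*$ exactly when the represented relations satisfy $\chi$ under the assignment $v_i \mapsto p_i(d)$. We add $\psi^*$ as the last conjunct of $\Psi$.

Suppose that $\Psi(a)$ holds for all values of the markers. Then (i)--(iv) hold and the represented relations satisfy $\forall \bar{N}'\, \psi$. So $C^*$ represents a member of $\mathcal{K}$, which contains $E$ by (ii) and (iv). Conversely, suppose that $E \subseteq C \in \mathcal{K}$. Choose roles satisfying (i)--(iii), and represent $C$ and the witnesses $\bar{N}$ by their full preimages. Then every conjunct holds for all values of the markers.
\end{proof}

A \emph{tournament} is a reflexive relation on $\Delta$ containing exactly one of $(c,d)$ and $(d,c)$ whenever $c \neq d$. No tournament properly contains another.

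Let $\mathcal{K}$ be a $\Sigma^1_2$ class of tournaments closed under isomorphism. Take $\Psi$ from Lemma~\ref{lem:concept}, fresh symbols $R$, $\nm{NegR}$ and $D$, and a constant $b \neq a$. Define
\begin{align*}
\nm{Start} &= \lnot D \sqcap \forall U.(Z_1 \sqcap \dots \sqcap Z_m), \\
\nm{Keep} &= D \sqcap \lnot \exists R^-.\{b\} \sqcap (\exists E^-.\{b\} \sqcup \lnot \Psi), \\
\nm{Drop} &= D \sqcap \lnot \exists R.\{b\} \sqcap \forall U.(\lnot Z_1 \sqcap \dots \sqcap \lnot Z_m).
\end{align*}
The TBox $\tbox_{\mathcal{K}}$ declares $R$ and $\nm{NegR}$ disjoint and contains
\begin{gather*}
\nm{NegR} \sqsubseteq R^-, \qquad R \sqsubseteq E, \qquad \top \sqsubseteq \exists R.\mathsf{Self}, \qquad \top \sqsubseteq \exists U^-.\{a\}, \\
\{a\} \sqsubseteq \nm{Start} \sqcup \nm{Keep} \sqcup \nm{Drop}.
\end{gather*}
All roles are simple, so this is a $\mathcal{SROIQ}$ TBox. It forces $U(a,d)$ for all $d$. Note that $\nm{Keep}(a)$ forbids $R(b,a)$, that $\nm{Drop}(a)$ forbids $R(a,b)$, and that $E$ occurs only positively in $\nm{Keep}$.

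\begin{lemma} \label{lem:tournament}
The models of $\cwa \oplus^{\tbox_{\mathcal{K}}} \{D(a)\}$ correspond one-to-one to the tournaments $K \notin \mathcal{K}$ that contain $(a,b)$.
\end{lemma}
\begin{proof}
For $K \subseteq \Delta^2$ let $S_K = \{\nm{NegR}(c,d) \mid (c,d) \notin K\}$. Call $K$ a \emph{solution} if $W(S_K) \neq \emptyset$ and the $R$-atoms known in $W(S_K)$ are exactly those given by $K$. The rule has no positive body, so the operator of Definition~\ref{def:model} is constant. Hence the models of the instance are the sets $W(S_K)$ for solutions $K$, and it suffices to find the solutions.

Call a model of $\tbox_{\mathcal{K}}$ \emph{initial} if it contains $S_K$, and \emph{final} if it contains $D(a)$. An interpretation that is both is its own unique update and belongs to $W(S_K)$.

\emph{Step 1: solutions are tournaments.} In every initial model, $R$ is contained in $K$, is reflexive, and contains $(d,c)$ whenever $(c,d) \notin K$. So if an initial model exists, $K$ contains a tournament.

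For any tournament $K' \subseteq K$, interpret $R$ as $K'$, $\nm{NegR}$ as its complement, and $E$ and $U$ as $\Delta^2$. Make $D(a)$ true and all markers empty. This satisfies $\nm{Keep}(a)$ if $(a,b) \in K'$, and $\nm{Drop}(a)$ otherwise. It is therefore both initial and final. Thus only $R$-atoms from $K'$ can be known, and a solution $K$ must equal $K'$.

From now on let $K$ be a tournament. Every initial model interprets $R$ as $K$ and $\nm{NegR}$ as its complement, and we have just seen that one of them is final. So $K$ is a solution if and only if no minimal update of an initial model satisfying $\nm{Start}(a)$ deletes an $R$-atom. Such initial models exist: in the interpretation above, make $D(a)$ false and all markers full.

\emph{Step 2: the case $(b,a) \in K$.} Let $I$ be initial and satisfy $\nm{Start}(a)$. Add $D(a)$, and delete $R(b,a)$ and $\nm{NegR}(a,b)$. The role axioms still hold. Since $E(b,a)$ is true, so is $\nm{Keep}(a)$, and the result is final.

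The result differs from $I$ in three atoms, so some minimal final model $J$ differs from $I$ in at most these atoms. The markers are full in $J$. Hence $J$ satisfies $\nm{Keep}(a)$ and lacks $R(b,a)$. So $K$ is not a solution.

\emph{Step 3: the case $(a,b) \in K$.} Let $I$ be initial and satisfy $\nm{Start}(a)$, and let $J$ be a $\leq_I$-minimal final model.

Suppose first that $J$ satisfies $\nm{Keep}(a)$. Reset $R$ and $\nm{NegR}$ to their values in $I$, and add the $E$-atoms of $I$. The result $J'$ satisfies the role axioms. It satisfies $\nm{Keep}(a)$, because $R(b,a) \notin I$ and $E$ occurs only positively. Since $J' \leq_I J$, we get $J = J'$. So $J$ deletes no $R$-atom.

Otherwise $J$ satisfies $\nm{Drop}(a)$. Then it differs from $I$ on $D(a)$, $R(a,b)$, $\nm{NegR}(b,a)$ and all marker atoms. Let $I^\dagger$ differ from $I$ on exactly these atoms. It is final, so $J = I^\dagger$.

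Thus an update of $I$ deletes an $R$-atom exactly when $I^\dagger$ is minimal. We claim that $I^\dagger$ is minimal if and only if
\begin{itemize}
\item[$(**)$] $E(b,a) \notin I$, and $\Psi(a)$ holds under every reinterpretation of the markers in $I$.
\end{itemize}
A final model closer to $I$ than $I^\dagger$ cannot satisfy $\nm{Drop}(a)$, so it satisfies $\nm{Keep}(a)$. It agrees with $I$ on $E$, $U$ and the auxiliary symbols, and hence refutes $(**)$. Conversely, if $(**)$ fails, we can satisfy $\nm{Keep}(a)$ by adding $D(a)$ to $I$ and deleting suitable marker atoms. This gives a final model closer than $I^\dagger$.

If some such $I$ satisfies $(**)$, then by Lemma~\ref{lem:concept} its relation $E$ is contained in a tournament from $\mathcal{K}$. As $K \subseteq E$, that tournament is $K$. Conversely, if $K \in \mathcal{K}$, interpret $E$ as $K$ and choose the auxiliary symbols by Lemma~\ref{lem:concept}. This gives an initial model satisfying $\nm{Start}(a)$ and $(**)$. So $K$ is a solution if and only if $K \notin \mathcal{K}$.
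\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onerule}]
For a real $\rho$, divide $\nat$ into consecutive blocks, the $n$-th of size three if $\rho(n) = 1$ and of size one otherwise. Let $K_\rho$ be the tournament with a directed cycle on each block of size three, and with all edges between blocks directed from the earlier block to the later one. The blocks are its strongly connected components, so the isomorphism type of $K_\rho$ determines $\rho$.

Let $\mathcal{K}$ consist of the tournaments that are isomorphic to no $K_\rho$, and those isomorphic to some $K_\rho$ with $\rho \notin \mathcal{G}$. The first condition is $\Pi^1_1$ and the second is $\Sigma^1_2$. So $\mathcal{K}$ is $\Sigma^1_2$, effectively in the definition of $\mathcal{G}$, and it is closed under isomorphism.

The tournaments outside $\mathcal{K}$ are the copies of $K_\rho$ with $\rho \in \mathcal{G}$, and every tournament has a copy containing $(a,b)$. Lemma~\ref{lem:tournament} now gives the stated equivalence for $\tbox = \tbox_{\mathcal{K}}$. Every $\Sigma^1_3$ sentence asserts that some $\Pi^1_2$ set is non-empty, so completeness follows with Proposition~\ref{prop:upper}.

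Finally, fix any tournament $K$. By Step~1 above, both $\tbox$ and $\tbox \cup \{D(a)\}$ have models containing $S_K$, and all these models interpret $R$ as $K$. So both instances with the empty update are consistent.
\end{proof}

\section{Properties of Fixed Updates} \label{app:fixed}

A \emph{constraint} $\leftarrow \nm{body}$ abbreviates the rule $\nm{Fail} \leftarrow \nm{body}, \lpnot \nm{Fail}$, where $\nm{Fail}$ is a ground atom with a fresh predicate.

\begin{lemma} \label{lem:arith}
Given arithmetical formulas $\theta_i(\rho, \bar{n})$ for $i = 1, \dots, l$, one can compute a program $\prog_0$ with predicates $\Theta_i$ as follows. Its ordinary stable models over $\Delta$ correspond to the pairs of a bijection $\nu : \nat \to \Delta$ and a real $\rho$. In the stable model for $(\nu, \rho)$, the atom $\Theta_i(\nu(\bar{n}))$ holds exactly when $\theta_i(\rho, \bar{n})$ is true.
\end{lemma}
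\begin{proof}
For each predicate $N$ among $\nm{Zero}$, $\nm{Succ}$, $\nm{Plus}$, $\nm{Times}$ and $\nm{In}$, the rules $N(\bar{x}) \leftarrow \lpnot N'(\bar{x})$ and $N'(\bar{x}) \leftarrow \lpnot N(\bar{x})$ choose an arbitrary extension. The fact $\nm{Eq}(x,x)$ defines identity.

Any first-order formula over these predicates is evaluated by non-recursive rules, with one predicate per subformula. Conjunction becomes a rule body, negation becomes default negation, and an existential quantifier becomes a variable absent from the head.

Use constraints to require that $\nm{Zero}$ is a singleton, that $\nm{Succ}$ is an injective total function whose range avoids it, and that $\nm{Plus}$ and $\nm{Times}$ are total functions satisfying their recursion equations. Add
\[
\nm{Num}(x) \leftarrow \nm{Zero}(x), \qquad \nm{Num}(y) \leftarrow \nm{Num}(x), \nm{Succ}(x,y), \qquad \leftarrow \lpnot \nm{Num}(x).
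\]
The surviving choices are the copies of standard arithmetic on $\Delta$, with $\nm{In}$ coding an arbitrary real $\rho$. Evaluate the $\theta_i$ as above.
\end{proof}

Once a stable model of $\prog_0$ is fixed, we identify $\Delta$ with $\nat$ through $\nu$.

\begin{lemma} \label{lem:split}
Suppose that the TBox is empty and that the update is one sentence $\gamma$, true in the interpretation containing all atoms. Let $\prog = \prog_0 \cup \prog_1$, where no predicate of $\prog_0$ occurs in $\gamma$ or in a head of $\prog_1$.
\begin{enumerate}
\item For every $S$ we have $W(S) \neq \emptyset$. An atom whose predicate does not occur in $\gamma$ is known in $W(S)$ exactly when it is in $S$.
\item On the predicates of $\prog_0$, the least fixed point of $\Gamma_X$ is the least model of the reduct of $\prog_0$ by $X$. In particular, every stable set restricts to an ordinary stable model of $\prog_0$.
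\item No stable set satisfies the body of a ground instance of a constraint.
\end{enumerate}
\end{lemma}
\begin{proof}
The interpretation containing all atoms is in $W(S)$. Let $p$ have a predicate not occurring in $\gamma$. If $p \in S$, no minimal change deletes it. If $p \notin S$, the interpretation containing all atoms except $p$ is in $W(S)$. This proves the first claim, and the second follows by induction on the stages.

For the third, let $X$ be stable. By the first claim, $\nm{Fail} \in X$ if and only if $\nm{Fail} \in h_X(X)$. The latter holds exactly when $\nm{Fail} \notin X$ and $X$ satisfies some instance of the body. So $\nm{Fail} \notin X$ and no instance is satisfied.
\end{proof}

Let $\mathcal{G}$ be $\Pi^1_2$, take the trees $\mathsf{Tr}_\rho$ from (F1), and code their nodes by natural numbers. Let $\Phi_\rho$ consist of the following, possibly infinite, propositional clauses:
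\begin{align*}
& A(u) && \text{for the root } u, \\
& \lnot A(u) \lor \textstyle\bigvee \{A(v) \mid v \text{ is a child of } u\} && \text{for } u \in \mathsf{Tr}_\rho, \\
& \lnot A(u) \lor \lnot B_{s(n)}(n) && \text{for } u = (s,t) \in \mathsf{Tr}_\rho \text{ of length } n+1.
\end{align*}
An assignment \emph{respects} a real $\sigma$ if it makes $B_{1-\sigma(n)}(n)$ true for all $n$.

A satisfying assignment that respects $\sigma$ yields an infinite branch of nodes in $A$. By the last group of clauses, the first component of this branch is $\sigma$. Conversely, given such a branch, we satisfy $\Phi_\rho$ and respect $\sigma$ by making $A$ true exactly on the branch and $B_i(n)$ true exactly for $i \neq \sigma(n)$. Hence $\rho \in \mathcal{G}$ if and only if
\begin{equation} \label{eq:cnf}
\text{for every } \sigma, \text{ some assignment respecting } \sigma \text{ satisfies } \Phi_\rho.
\end{equation}

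Enumerate $\Phi_\rho$ computably in $\rho$, with repetitions if necessary, so that every number $c$ denotes a clause. Let $L_+(c,d)$, $L_-(c,d)$, $L_0(c,d)$ and $L_1(c,d)$ state that clause $c$ contains $A(d)$, $\lnot A(d)$, $\lnot B_0(d)$ and $\lnot B_1(d)$, respectively. Then $\nm{Cl}(c)$ says that clause $c$ is satisfied. Let $S_\rho$ consist of the $L$-atoms describing $\Phi_\rho$, together with
\begin{equation} \label{eq:facts}
Q(a), \qquad A(d), \quad B_0(d), \quad B_1(d), \quad U(a,d), \quad V(a,d) \qquad (d \in \Delta).
\end{equation}

\begin{lemma} \label{lem:survive}
Let the TBox be empty and the update be $\alpha$ or $\beta$. If $S$ agrees with $S_\rho$ on the predicates of $\alpha$, then $Q(a) \in \kn(W(S))$ if and only if $\rho \in \mathcal{G}$.
\end{lemma}
\begin{proof}
For $I \supseteq S$ and a real $\sigma$, let
\[
I_\sigma = I \setminus \bigl( \{Q(a)\} \cup \{A(n), B_{\sigma(n)}(n) \mid n \in \nat\} \bigr).
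\]
This is a model of both $\alpha$ and $\beta$.

\emph{Step 1: every $\leq_I$-minimal model $J$ without $Q(a)$ is some $I_\sigma$.} It suffices to show that $\nm{Off}$ holds everywhere in $J$, since then $I_\sigma \leq_I J$ for a suitable $\sigma$. For $\beta$ this is immediate.

For $\alpha$, the closer interpretation $J \cup \{Q(a)\}$ is not a model. So in $J$ the element $a$ satisfies $\forall U.\nm{Off}$ but not $\exists V.A$. The role $V$ occurs only positively, so $J$ deletes no $V$-atom. Hence $A$ is empty in $J$. If $\nm{Off}(d)$ failed, then $U(a,d) \notin J$, and $J \cup \{A(d)\}$ would be a closer model of $\alpha$.

\emph{Step 2: $I_\sigma$ is not minimal if and only if the clauses described by $I$ have a satisfying assignment that respects $\sigma$.} The interpretations $J \leq_I I_\sigma$ are those with $I_\sigma \subseteq J \subseteq I$. They have the role atoms of $I$, an arbitrary value of $Q(a)$, and an arbitrary assignment respecting $\sigma$.

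If such a $J$ satisfies all clauses, then $J \cup \{Q(a)\}$ is a model closer than $I_\sigma$. Conversely, suppose that such a $J$ is a model of the update and violates some clause. For either update, $\nm{Off}$ must then hold everywhere. So $A$ is empty, $Q(a)$ is false, and $J = I_\sigma$.

\emph{Step 3.} Each clause described by $I \supseteq S$ contains the corresponding clause of $\Phi_\rho$. If $\rho \in \mathcal{G}$, then by \eqref{eq:cnf} and Step~2 no $I_\sigma$ is minimal, so $Q(a)$ is known by Step~1. If $\rho \notin \mathcal{G}$, take $I = S$, which describes exactly $\Phi_\rho$. Then some $I_\sigma$ is minimal, and $Q(a)$ is not known.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The four relations describing $\Phi_\rho$ are arithmetical in $\rho$. Let $\prog_0$ define them as in Lemma~\ref{lem:arith}. Let $\prog_1$ consist of the rules
\[
L_i(x,y) \leftarrow \Theta_i(x,y) \qquad (i \in \{+, -, 0, 1\}),
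\]
the six facts \eqref{eq:facts} with a variable in place of $d$, and the constraint $\leftarrow \lpnot Q(a)$. Lemma~\ref{lem:split} applies to $\prog = \prog_0 \cup \prog_1$ with either update.

Let $X$ be stable. It restricts to a stable model of $\prog_0$ for some $\rho$, and it contains $Q(a)$ because of the constraint. The set $S = h_X(X)$ agrees with $S_\rho$ on the predicates of $\alpha$, and $X = \kn(W(S))$. So $\rho \in \mathcal{G}$ by Lemma~\ref{lem:survive}.

Conversely, let $\rho \in \mathcal{G}$ and let $X_0$ be a stable model of $\prog_0$ for $\rho$. Put $S = X_0 \cup S_\rho$ and $X = \kn(W(S))$. Then $X$ restricts to $X_0$ and contains $Q(a)$. By Lemma~\ref{lem:split}, the least fixed point $Y$ of $\Gamma_X$ also restricts to $X_0$. So $h_X(Y) = S$ and $Y = \Gamma_X(Y) = X$. As $W(S) \neq \emptyset$, the set $X$ is stable.

The theorem follows by Propositions~\ref{prop:stable} and~\ref{prop:upper}.
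\end{proof}

\begin{lemma} \label{lem:two}
For each prefix $\mathsf{Q}_1 \mathsf{Q}_2$ among $\forall\forall$, $\exists\forall$ and $\exists\exists$, consistency is $\Sigma^1_2$-hard for the empty TBox and the fixed update
\[
\mathsf{Q}_1 x\, \mathsf{Q}_2 y\, \bigl( \nm{Sel}(x,y) \land (\lnot G(x) \lor H(x,y)) \bigr).
\]
\end{lemma}
\begin{proof}
Let $S$ contain all $G$-atoms and no $\nm{Sel}$-atom. We claim that $G(c)$ is known in $W(S)$ if and only if $H(c,d) \in S$ for all $d$.

Suppose that all $H(c,d)$ are in $S$. As $H$ occurs only positively, a minimal model retains them. Adding $G(c)$ then preserves the truth of the update, so by minimality $G(c)$ is retained too.

Suppose instead that $H(c,d) \notin S$. Starting from $I = S$, make the following changes.
\begin{itemize}
\item For $\exists\exists$, add $\nm{Sel}(c,d)$ and delete $G(c)$.
\item For $\exists\forall$, add $\nm{Sel}(c,e)$ for all $e$ and delete $G(c)$.
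\item For $\forall\forall$, add all $\nm{Sel}$-atoms and delete each $G(e)$ for which some $H(e,e')$ is missing.
\end{itemize}
In each case these changes yield a model, and no proper subset of them does. So $G(c)$ is not known, which proves the claim.

By (F1), a $\Sigma^1_2$ sentence says that for some $\rho$ a tree computable from $\rho$ is well-founded. Let $\prog_0$ define the relation $\Theta(c,d)$ stating that $d$ is a child of $c$ in this tree. Let $\prog_1$ be
\[
G(x). \qquad H(x,y) \leftarrow \lpnot \Theta(x,y). \qquad H(x,y) \leftarrow G(y). \qquad \leftarrow \lpnot G(x).
\]
Lemma~\ref{lem:split} applies. Suppose that $X$ restricts to a stable model $X_0$ of $\prog_0$. By the claim, $G(c) \in \Gamma_X(Y)$ if and only if $G(d) \in Y$ for every child $d$ of $c$. So the least fixed point of $\Gamma_X$ contains all $G$-atoms exactly when the tree given by $X_0$ is well-founded.

Every stable set contains all $G$-atoms by the constraint, so its tree is well-founded. Conversely, suppose that the tree of $X_0$ is well-founded. Let $S$ consist of $X_0$ and all $G$- and $H$-atoms, and put $X = \kn(W(S))$. Both $X$ and the least fixed point $Y$ of $\Gamma_X$ restrict to $X_0$ and contain all $G$-atoms. So $h_X(Y) = S$ and $Y = X$, and $X$ is stable.
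\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
The upper bounds are Lemma~\ref{lem:onevar}, Lemma~\ref{lem:bs} and Proposition~\ref{prop:upper}.

With an empty TBox and ABox we have $\kn(W(S)) = S$, so the stable sets are the ordinary stable models. A $\Sigma^1_1$ sentence $\exists \rho\, \theta(\rho)$ is true exactly when the program of Lemma~\ref{lem:arith} for $\theta$, with the constraint $\leftarrow \lpnot \Theta$ added, has a stable model. This gives the first lower bound.

A prefix in $\exists^*\forall^*$ of length at least two begins with $\forall\forall$, $\exists\forall$ or $\exists\exists$. Any prefix outside $\exists^*\forall^*$ contains $\forall\exists$. Adding vacuous quantifiers to the update of Lemma~\ref{lem:two}, or to $\beta$ in Theorem~\ref{thm:fixed}, gives the other two lower bounds.
\end{proof}

\end{document}
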